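# Passivity-based distributed acquisition of a planar satellite constellation with arbitrarily small tangential thrust

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a closed-form distributed feedback law that steers coplanar satellites to a circular orbit with prescribed angular spacing under the nonlinear two-body dynamics. The law uses no radial thrust and respects any positive bound on tangential thrust. It succeeds from all prograde elliptic orbits inside a prescribed radial corridor, and it keeps the osculating orbits in that corridor. Radii, velocities and spacings converge exponentially, and sufficiently small disturbances cause proportionally small errors. The links may be directed, switching and subject to unknown bounded delays, provided the graph is uniformly rooted. The gains do not depend on the network. The design rests on a corrected longitude whose coasting derivative, near the target orbit, is exactly a passive output of the satellite. For undisturbed deployment from one point of the target orbit to equal spacing, over a delay-free chain, we also show that the law can be tuned to use asymptotically minimal propellant as the acquisition time grows. The minimum is taken over all planar thrust programs, including centralized ones.

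## I. INTRODUCTION

Satellites released from one launch vehicle must spread along their orbit (*acquisition*) and then hold their places (*station-keeping*). Around a planet without ground stations, both tasks rely on neighbor-to-neighbor communication and on engines far weaker than gravity.

Sin, Yin and Arcak [1] proposed a passivity-based law for this problem in areostationary orbit. For a fixed, bidirectional, delay-free chain, they proved that the desired constellation is stable and that the angular velocities converge. Their theorem does not address convergence of the spacing, thrust limits or disturbances, and they name delays as future work. Their law also cancels the radial dynamics with thrust. As Section V shows, this has a propellant cost that does not vanish when more time is allowed.

A fully actuated port-Hamiltonian design for equal spacing appears in [2]. Decentralized predictive control with thrust limits is studied numerically in [3], using a linearized design model. For nonlinear rendezvous with one target, Leomanni et al. [4] obtain global asymptotic stability using three thrust components and no prescribed thrust bound. Kolmanovsky, Garone and Touchette [5] enforce thrust and periapsis constraints by saturation and barrier functions. They add a reference governor to avoid possible spurious equilibria, and an outer phasing loop whose stability is analyzed separately. Both [4] and [5] allow elliptic targets, which we do not consider.

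We prove two results.

- **Theorem 1** gives exponential convergence of the whole constellation, with tangential thrust of arbitrarily small magnitude, from all prograde elliptic orbits in a corridor. It covers uniformly rooted switching graphs, arbitrary bounded delays and small disturbances. Up to its boundary, this is the largest set of prograde elliptic states from which the corridor can be respected at every thrust level.
- **Theorem 2** treats undisturbed deployment from a common point over the chain of [1]. For long acquisition times and small tolerances, the law comes arbitrarily close to the optimal leading constant in the propellant cost.

To our knowledge, convergence of both orbit and phase under this combination of constraints has not been proved before, even for two satellites.

Several ingredients are borrowed. Damping through first integrals is due to Jurdjevic and Quinn [6], and was applied to orbit transfer in [7], [8]. Periapsis barriers and phasing through the semi-major axis are used in [5]. Correcting an integrator state by a function of the states that drive it is the idea of forwarding [9]. The consensus estimate is of a known type [10]–[12]. The new elements are the exact identity in Lemma 2, a barrier storage function without spurious invariant sets, and the resulting closed-loop and propellant analyses.

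### A. Preliminaries

We write $s_+=\max\{s,0\}$ and $\operatorname{sat}_b(s)=\max\{-b,\min\{b,s\}\}$. The letter $C$ denotes a constant that may change between lines. Solutions are understood in the sense of Carathéodory.

We use Gronwall's inequality, LaSalle's invariance principle and two other standard facts [13].

**(F1)** An asymptotically stable equilibrium of a locally Lipschitz system attracts compact subsets of its region of attraction uniformly.

**(F2)** Let $F(x,w)$ be smooth near $(\bar x,0)$, with $F(\bar x,0)=0$ and $\partial_xF(\bar x,0)$ Hurwitz. Then, for some norm and some $\alpha_1>0$, solutions of $\dot x=F(x,w)$ satisfy
$$\tfrac{d}{dt}\|x-\bar x\|\le-\alpha_1\|x-\bar x\|+C|w|$$
while $(x,w)$ is near $(\bar x,0)$.

## II. SYSTEM DYNAMICS

### A. Satellite Model

Choose units in which the gravitational parameter and the desired radius equal one. The desired angular velocity is then also one. With angular momentum $h$, the planar model of [1] reads
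$$
\dot r=v,\qquad \dot v=\frac{h^2}{r^3}-\frac1{r^2}+\tau_r+d_r,\qquad \dot h=r(\tau+d_\theta),\qquad \dot\theta=\omega:=\frac h{r^2}. \tag{1}
$$
Here $\tau_r$ and $\tau$ are the radial and tangential thrust per unit mass, and $d=(d_r,d_\theta)$ is a measurable disturbance. We omit the satellite index $i=1,\dots,N$ where possible. Our controller must satisfy
$$\tau_r=0,\qquad|\tau|\le\bar\tau,$$
where $\bar\tau>0$ is arbitrary.

The orbital state is $x=(r,v,h)$, with target $\bar x=(1,0,1)$. When $h>0$ and the energy $E=v^2/2+h^2/(2r^2)-1/r$ is negative, set
$$
L=(-2E)^{-1/2},\quad a=L^2,\quad n=L^{-3},\quad e=\sqrt{1-h^2/L^2},\quad p=a(1-e),\quad q=a(1+e).
$$
Thus $a,n,e,p,q$ are the semi-major axis, mean motion, eccentricity, periapsis radius and apoapsis radius. They are constant while the satellite *coasts*, that is, while thrust and disturbance vanish. Direct calculation gives
$$
(ae)^2=(a-r)^2+a r^2v^2,\qquad \partial_hL=\omega/n, \tag{2}
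$$
where $\partial_h$ is always taken at fixed $(r,v)$.

Fix a corridor $0\le r_-<1<r_+\le\infty$ and define
$$
\mathcal X=\{x:\ r>0,\ h>0,\ E<0,\ r_-<p,\ q<r_+\}.
$$
A satellite in $\mathcal X$ remains in the corridor if it coasts. For $r_-=0$ and $r_+=\infty$, the set $\mathcal X$ contains all prograde elliptic states.

The desired spacing is $\theta_i-\theta_j=\delta_i-\delta_j$ for given constants $\delta_i$. As in [1], angles are real numbers, so revolutions are counted. We put
$$\phi_i=\theta_i-t-\delta_i .$$
For a stationary target orbit, $\theta_i-t$ is the planet-fixed longitude.

### B. Interconnections

Satellite $i$ receives one scalar from satellite $j$, with weight $A_{ij}(t)\in[0,\bar A]$ and delay $\sigma_{ij}(t)\in[0,\bar\sigma]$. These functions are measurable, and a zero weight means that the link is absent.

**Assumption 1 (uniformly rooted graph).** There are $T_0,\underline A>0$ with the following property. For each $t\ge0$, the graph that has an arc $j\to i$ whenever $\int_t^{t+T_0}A_{ij}\ge\underline A$ contains a node from which all others can be reached.

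Every fixed connected graph satisfies this assumption. The controller uses none of $\bar A,\bar\sigma,T_0,\underline A$.

## III. CONTROL STRATEGY

An internal feedback brings each satellite into a neighborhood of $\bar x$, where a corrected longitude behaves as an exact integrator. A coordination law then acts on these integrators.

### A. Internal Feedback Control

Start from the first integral
$$
S_0=\Big(L+\frac1{2L^2}-\frac32\Big)+(L-h). \tag{3}
$$
Both brackets are nonnegative, and $S_0=0$ only at $\bar x$. Choose $r_-<\rho_-<1<\rho_+<r_+$. Since $S_0\to0$ forces $L,h\to1$, we can choose $c>0$ so that $\rho_-\le p\le q\le\rho_+$ on the *core*
$$\mathcal C=\{x:S_0(x)\le c\}.$$

Define the barrier, storage function and output by
$$
b(s)=\frac{(\rho_--s)_+^4}{s-r_-}+\frac{(s-\rho_+)_+^4}{1-s/r_+},\qquad S=S_0+b(p)+b(q),\qquad z=-\partial_hS. \tag{4}
$$
The function $b$ is $C^3$ on $(r_-,r_+)$, tends to infinity at both ends, and satisfies $(s-1)b'(s)\ge0$. The barrier terms and their gradients vanish on the core. Hence $\mathcal C=\{S\le c\}$, and (2) gives
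$$
z=1+\omega-2\omega/n\quad\text{on }\mathcal C. \tag{5}
$$

For a gain $k>0$, define the *corrected longitude*
$$
\psi=\phi-P(x)-\frac{h-1}{k},\qquad P=2L^2rv+4L^3\arctan\frac{rv}{h+r/L}. \tag{6}
$$
The quantity $nP/2$ is the classical equation of the center, the true anomaly minus the mean anomaly. Note that $\psi=\phi$ when $x=\bar x$.

Given a coordination input with $|u|\le\varepsilon$, the thrust law is
$$
\tau=\operatorname{sat}_{\bar\tau}\!\left(\frac{k\,(z-\chi u)}{r\max\{\tfrac12,\,1+k\,\partial_hP\}}\right),\qquad \chi=\min\{1,(2-2S/c)_+\}. \tag{7}
$$
The factor $\chi$ turns coordination off outside the core. The only condition on the gains is
$$
k|\partial_hP|\le\tfrac12\quad\text{and}\quad 2k(|z|+\varepsilon)\le r\bar\tau\qquad\text{on }\mathcal C. \tag{8}
$$
The core is compact, so for any $\bar\tau,\varepsilon>0$ this holds for all small $k$.

### B. Constellation Coordination Control

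Each satellite broadcasts $\psi_i$ and applies
$$
u_i=\varepsilon\operatorname{sat}_1(y_i),\qquad y_i(t)=\sum_jA_{ij}(t)\big(\psi_j(t-\sigma_{ij}(t))-\psi_i(t)\big). \tag{9}
$$
Without delays, the angles enter (9) only through their differences. With delays, each satellite needs its own $\phi_i$, but messages need no time stamps.

The initial data include arbitrary continuous histories of the $\psi_i$ on $[-\bar\sigma,0]$ that agree with (6) at $t=0$.

## IV. STABILITY ANALYSIS

The states with $x_i=\bar x$ and all $\psi_i$ equal to one constant are equilibria, and they require no thrust. They describe the desired constellation up to a common rotation. We measure the distance to them by
$$
\mathcal E(t)=\max_i|x_i(t)-\bar x|+\Delta(t),\qquad \Delta(t)=\max_{i,j}\ \max_{s,s'\in[t-\bar\sigma,t]}|\psi_i(s)-\psi_j(s')|.
$$
By (6), the spacing errors $|\phi_i-\phi_j|$ are at most $C\mathcal E$ while the $x_i$ lie in a compact subset of $\mathcal X$.

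We study one satellite first, then the links, and then their interconnection. In Lemmas 1–3, $\tau_r=0$ and $d=0$.

**Lemma 1 (passivity).** *The function $S$ has a locally Lipschitz gradient and compact sublevel sets in $\mathcal X$, and*
$$\dot S=-z\,r\tau. \tag{10}$$
*The only coasting trajectory in $\mathcal X$ on which $z\equiv0$ is $x\equiv\bar x$.*

*Proof.* Let $\nu=(ae)^2$, so that $p,q=a\mp\sqrt\nu$. Off the curve $e=0$,
$$
\nabla\big(b(p)+b(q)\big)=\big(b'(p)+b'(q)\big)\nabla a+\Big(\int_0^1b''\big(p+s(q-p)\big)\,ds\Big)\nabla\nu .
$$
By (2), $\nu$ is smooth and $\sqrt\nu$ is locally Lipschitz. The right side is therefore locally Lipschitz on all of $\mathcal X$, and the formula extends across the curve.

A bound on $S$ confines $p$ and $q$ to a compact subinterval of $(r_-,r_+)$. Compactness of the sublevel sets follows from $r\in[p,q]$, $h^2=2pq/(p+q)$, $E=-1/(p+q)$ and $v^2\le2/r$. Equation (10) holds because $S$ is constant while coasting and $\tau$ enters only $\dot h$.

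Consider a coasting trajectory with $e=0$. There $\omega=n$, $\partial_hL=1$ and $\nabla\nu=0$, so
$$-z=1-n+4Lb'(a).$$
This has the sign of $a-1$ and vanishes only at $\bar x$.

Now let $e>0$, and write $S=\Sigma(L,h)$. By (2),
$$-z=\Sigma_L\frac{h}{nr^2}+\Sigma_h .$$
Along the trajectory, $r$ varies and everything else on the right is constant. Thus $z\equiv0$ would make $(L,h)$ a critical point of $\Sigma$.

To exclude this, differentiate $\Sigma$ in the direction $p'=p-1$, $q'=q-1$. In this direction $a'=a-1$ and $e'=e/a$. The barrier terms have nonnegative derivative. The first bracket in (3) has derivative $(1-n)(a-1)/(2L)\ge0$. Finally, $L-h=\sqrt a\,(1-\sqrt{1-e^2})$ is positive and
$$
\frac{(L-h)'}{L-h}=\frac{a-1}{2a}+\frac1a\Big(1+\frac1{\sqrt{1-e^2}}\Big)>0 .
$$
Hence $\Sigma$ has no critical point with $e>0$. ∎

The next lemma explains the pairing of (3) with (6). On the core, the coasting derivative of $\psi$ is the passive output $z$. The thrust that cancels the drift of $\psi$ therefore also dissipates $S$.

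**Lemma 2 (exact integrator).** *Under (7) and (8), $\dot\psi=\chi u$ whenever $x\in\mathcal C$.*

*Proof.* Put $s=rv$ and $R=h+r/L$. The definition of $L$ gives $s^2=2r-r^2/L^2-h^2$. While coasting, $\dot s=1/r-1/L^2$ and $\dot R=s/(rL)$. Hence
$$
s^2+R^2=\frac{2r(L+h)}L,\qquad \dot sR-s\dot R=\frac{L+h}{L}\Big(\frac hr-\frac1L\Big).
$$
The coasting derivative of $P$ is therefore
$$
2L^2\Big(\frac1r-\frac1{L^2}\Big)+2L^3\Big(\frac h{r^2}-\frac1{rL}\Big)=\frac{2\omega}n-2 .
$$
Including the thrust and using $\dot\phi=\omega-1$, we obtain
$$
\dot\psi=\Big(1+\omega-\frac{2\omega}n\Big)-\frac{1+k\,\partial_hP}{k}\,r\tau .
$$
On $\mathcal C$ the bracket equals $z$, by (5). Condition (8) makes both the cutoff at $\frac12$ and the saturation in (7) inactive. The last term thus equals $z-\chi u$. ∎

Let $\dot x=F(x,w)$ denote the orbital dynamics under (7), with $w=\chi u$. The field $F$ is locally Lipschitz, and it is smooth near $(\bar x,0)$. To first order, $\omega-1=(h-1)-2(r-1)$ and $n-1=-3(h-1)$, so $z=2(r-1)-7(h-1)$. Consequently
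$$
F_0:=\partial_xF(\bar x,0)=\begin{bmatrix}0&1&0\\-1&0&2\\2k&0&-7k\end{bmatrix},\qquad \det(sI-F_0)=s^3+7ks^2+s+3k. \tag{11}
$$
By the Routh criterion, $F_0$ is Hurwitz for every $k>0$.

When $w=0$, the thrust has the sign of $z$. Then $\dot S\le0$, with equality only if $z=\tau=0$. Lemma 1, LaSalle's principle and (F1) give:

**(U)** Solutions of $\dot x=F(x,0)$ converge to $\bar x$, uniformly over initial states in any compact subset of $\mathcal X$.

We next show that no input can keep coordination switched off.

**Lemma 3 (capture).** *For each $c'\ge c$ there are $T_1,\chi_0>0$ with the following property. If $S(x(0))\le c'$ and $u$ is measurable with $|u|\le\varepsilon$, then $S(x(t))\le c'$ for all $t\ge0$. Moreover, $x(t)\in\mathcal C$ and $\chi\ge\chi_0$ for all $t\ge T_1$.*

*Proof.* Where $S\ge c$, we have $w=0$ and $\dot S\le0$. Thus $\{S\le c'\}$ and $\mathcal C$ are forward invariant. Until it reaches $\mathcal C$, the solution is unforced, so (U) bounds the entry time uniformly.

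In $\mathcal C$, let $m=c-S\ge0$. Then $|w|\le2\varepsilon m/c$ and $\dot S\le C|w|$, so $\dot m\ge-Cm$. By (U), choose $T_2$ such that every unforced solution starting in $\mathcal C$ has $S\le c/2$ at time $T_2$.

Take any $t$ after entry. On $[t,t+T_2]$, the inequality for $\dot m$ gives $m\le e^{CT_2}m(t+T_2)$, and hence $|w|\le Cm(t+T_2)$. Compare the solution with the unforced one starting from $x(t)$. Gronwall's inequality yields
$$
c-m(t+T_2)\le c/2+C\,m(t+T_2).
$$
Thus $m(t+T_2)\ge c/(2+2C)$, which bounds $\chi$ from below. ∎

For the links we need the following estimate. Results of this kind appear in [10]–[12], and we prove the form that we use.

**Lemma 4 (delayed consensus).** *Suppose that, for $t\ge t_0$,*
$$\dot\psi_i=\sum_jA_{ij}(t)\big(\psi_j(t-\sigma_{ij}(t))-\psi_i(t)\big)+\zeta_i(t).$$
*Then $\Delta(t)\le\Delta(t_0)+2\int_{t_0}^t|\zeta|_\infty$. Under Assumption 1,*
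$$
\Delta(t)\le Ce^{-\alpha_2(t-t_0)}\Delta(t_0)+C\int_{t_0}^te^{-\alpha_2(t-s)}|\zeta(s)|_\infty\,ds,
$$
*where $C,\alpha_2>0$ depend only on $N,\bar A,\bar\sigma,T_0,\underline A$.*

*Proof.* Iterating the variation-of-constants formula shows that nonnegative histories and inputs give nonnegative solutions. Constants are solutions when $\zeta=0$, so in that case all $\psi_i$ stay between the extremes of the initial history. Comparison with $\pm\int_{t_0}^t|\zeta|_\infty$ shows that $\zeta$ changes each $\psi_i$ by at most this integral. This proves the first claim.

Now let $\zeta=0$, and normalize the extremes of the history to $0$ and $1$. Put
$$\Lambda=N\bar A,\quad\Theta=T_0+\bar\sigma,\quad t_l=t_0+l\Theta,\quad\beta=\min\{1,\underline A\}e^{-2\Lambda\Theta},$$
$$U_l=\{i:\psi_i(t_l)\ge\beta^l/2\},\qquad V_l=\{i:1-\psi_i(t_l)\ge\beta^l/2\}.$$
For all $i,j$ we have $\dot\psi_i\ge-\Lambda\psi_i+A_{ij}\psi_j(t-\sigma_{ij})$. If $j\in U_l$, then $\psi_j\ge e^{-\Lambda\Theta}\beta^l/2$ on $[t_l,t_{l+1}]$, so $j\in U_{l+1}$. If in addition $j\to i$ is an arc for the window $[t_l+\bar\sigma,t_{l+1}]$, integration gives $i\in U_{l+1}$. The same statements hold for $V_l$.

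Since $U_0\cup V_0$ contains every node, a root for this window lies in $U_l$ or in $V_l$. That set gains a node unless it already contains all of them. Hence $U_{N-1}$ or $V_{N-1}$ contains every node, and $\Delta(t_N)\le1-\beta^N/2$.

Restoring the scale and the input gives
$$\Delta(t_N)\le(1-\beta^N/2)\Delta(t_0)+2\int_{t_0}^{t_N}|\zeta|_\infty .$$
Iterating this bound, and using the first claim at intermediate times, completes the proof. ∎

We can now compose the subsystems.

**Theorem 1.** *Let $\bar\tau>0$, and let (8) and Assumption 1 hold. Apply (7) and (9) to (1), with $\tau_r=0$. There is $\alpha>0$ such that, for every compact $K\subset\mathcal X$ and every $\Delta_0>0$, there are $C,d_0>0$ with the following property. If all $x_i(0)\in K$, $\Delta(0)\le\Delta_0$ and $\|d\|_\infty\le d_0$, then the solution exists for all $t\ge0$, every $x_i$ remains in a compact subset of $\mathcal X$, and*
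$$
\mathcal E(t)\le Ce^{-\alpha t}\mathcal E(0)+C\|d\|_\infty . \tag{12}
$$
*In particular, let $d=0$. Then the desired constellation is stable. From all initial data with $x_i(0)\in\mathcal X$,*
$$(r_i,v_i,\omega_i)\to(1,0,1),\qquad\theta_i-\theta_j\to\delta_i-\delta_j$$
*exponentially, and $\int_0^\infty|\tau_i|\,dt<\infty$.*

*Proof.* **Step 1: uniform attraction when $d=0$.** By Lemma 3, the $x_i$ stay in a fixed compact set. After a uniform time $T_1$ they lie in $\mathcal C$, with $\chi_i\ge\chi_0$. The $\dot\psi_i$ are uniformly bounded, so $\Delta(T_1)\le\Delta_1$ for a uniform $\Delta_1$.

By Lemma 2, for $t\ge T_1$ the $\psi_i$ obey the equation of Lemma 4 with $\zeta=0$ and weights
$$\tilde A_{ij}=\frac{\varepsilon\chi_iA_{ij}}{\max\{1,|y_i|\}}.$$
The first claim of Lemma 4 gives $\Delta\le\Delta_1$, and hence $|y_i|\le N\bar A\Delta_1$. The weights $\tilde A_{ij}$ therefore satisfy Assumption 1 with uniform constants. It follows that $\Delta$ and all $u_i$ decay exponentially, uniformly in the initial data.

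Given $\eta>0$, use (U) to choose $T_3$ such that unforced solutions starting in $\mathcal C$ are within $\eta$ of $\bar x$ at time $T_3$. For $t\ge T_1$, Gronwall's inequality gives
$$|x_i(t+T_3)-\bar x|\le\eta+C(T_3)\sup_{[t,t+T_3]}|u_i| .$$
Hence $\mathcal E(t)\to0$ uniformly.

**Step 2: a local estimate.** Fix $\eta_0>0$ so small that $\mathcal E\le\eta_0$ implies $\chi_i=1$, $|y_i|\le1$, and that $(x_i,u_i)$ lies in the neighborhood given by (F2). In this region,
$$\dot\psi_i=\varepsilon y_i+O(|d_i|),\qquad \dot x_i=F(x_i,u_i)+O(|d_i|),\qquad|u_i|\le C\Delta .$$
Apply Lemma 4 to the first equation, and (F2) with (11) to the second. We obtain $\alpha>0$ and $C_0\ge1$, independent of $K$ and $\Delta_0$, such that
$$
\mathcal E(t)\le C_0e^{-\alpha(t-t_0)}\mathcal E(t_0)+C_0\|d\|_\infty \tag{13}
$$
as long as $\mathcal E\le\eta_0$ on $[t_0,t]$. If $\mathcal E(t_0)$ and $\|d\|_\infty$ are at most $\eta_0/(3C_0)$, the right side stays below $\eta_0$. Then (13) holds for all $t\ge t_0$.

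**Step 3: the transient.** By Step 1, choose $T$ such that all the undisturbed solutions under consideration have $\mathcal E(T)\le\eta_0/(6C_0)$.

In the variables $(x_i,\psi_i)$, the closed loop is a delay equation. Its right side is Lipschitz in the supremum norm, uniformly in $t$, while the $x_i$ lie in a compact subset of $\mathcal X$. By Gronwall's inequality, for small $d_0$ the disturbed solution stays within $C\|d\|_\infty$ of the undisturbed one on $[0,T]$. After reducing $d_0$, it stays in a compact subset of $\mathcal X$ and Step 2 applies with $t_0=T$.

A second Gronwall comparison, with the equilibrium $x_i=\bar x$, $\psi_i\equiv\psi_1(0)$, gives $\mathcal E(t)\le C(\mathcal E(0)+\|d\|_\infty)$ on $[0,T]$. Together with (13), this proves (12). The remaining statements follow from $|\phi_i-\phi_j|+|\tau_i|\le C\mathcal E$. ∎

*Remark 1.* A coasting ellipse with $p<r_-$ or $q>r_+$ is outside the closed corridor at some time within one period. By continuous dependence, so is every trajectory from the same state if $\bar\tau$ is small enough. Up to its boundary, $\mathcal X$ is therefore the largest set of prograde elliptic states that can be handled at every thrust level. Also, radial thrust could not replace tangential thrust, since it leaves $h$ unchanged.

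With a second thrust component, the satellites need not start in one plane. Let $(g_1,g_2,g_3)$ be the radial, tangential and normal components of the unit normal of the target plane. Interpret $\theta$ as the true longitude and $h$ as the magnitude of the angular momentum.

**Corollary 1.** *Consider the undisturbed spatial problem under (7)–(9) and Assumption 1, with the additional normal thrust $\tau_n=-\bar\tau g_2$. Suppose that every $x_i(0)\in\mathcal X$ and that every initial inclination is less than $\pi$. Then the $x_i$ remain in $\mathcal X$, and $\mathcal E$ and all inclinations tend to zero exponentially.*

*Proof.* Normal thrust does not enter the equations for $x$, so Lemma 3 still applies. In particular, $\omega$ and $r/h$ are bounded above and away from zero. With $\Omega=r\tau_n/h$, the kinematics of the orbital frame and the Gauss equation for the true longitude [14] give
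$$
\dot g_1=\omega g_2,\quad\dot g_2=-\omega g_1+\Omega g_3,\quad\dot g_3=-\Omega g_2,\quad\dot\theta=\omega+\frac{\Omega g_1}{1+g_3}.
$$
Thus $g_3\ge g_3(0)>-1$, and $1-g_3=(g_1^2+g_2^2)/(1+g_3)$ is comparable to $g_1^2+g_2^2$. For small $\eta>0$, the same is true of $W=1-g_3+\eta g_1g_2$, and
$$
\dot W=-\bar\tau\frac rh g_2^2+\eta\big(\omega(g_2^2-g_1^2)+\Omega g_1g_3\big)\le-W/C .
$$
The inclination therefore decays exponentially, and so does the extra term in $\dot\theta$.

Repeat Step 1 with this term as $\zeta_i$. Lemma 4 shows first that $\Delta$ is bounded and then that it decays exponentially. Hence $x_i\to\bar x$, and the convergence is exponential by (F2). ∎

## V. PROPELLANT ANALYSIS

We return to the plane and idealize the deployment of [1]. Let $N\ge2$, $d=0$ and
$$
x_i(0)=\bar x,\qquad\theta_i(0)=0,\qquad\delta_i=\frac\pi N(N+1-2i). \tag{14}
$$
A thrust program *acquires the constellation by time $T$ with tolerance $\gamma$* if all $x_i(t)\to\bar x$ as $t\to\infty$, and $|\phi_i(t)-\phi_j(t)|\le\gamma$ for all $i,j$ and all $t\ge T$.

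We measure propellant by the total velocity increment $J$, and define a constant $J^*$:
$$
J=\sum_iJ_i,\qquad J_i=\int_0^\infty\sqrt{\tau_{r,i}^2+\tau_i^2}\;dt,\qquad J^*=\frac23\sum_i|\delta_i| .
$$
The quantity $J^*/T$ is the classical leading-order cost of moving each satellite to its slot on a drift orbit. The next theorem shows that feedback between neighbors approaches this cost and that no program does better.

**Theorem 2.** *Assume (14), and fix $\gamma>0$.*

*(a) Every family of thrust programs that acquires the constellation by time $T$ with tolerance $\gamma$ satisfies*
$$\liminf_{T\to\infty}TJ\ge J^*-N\gamma/3 .$$
*The programs may be centralized and may use unbounded thrust in both planar directions.*

*(b) Let the network be the delay-free chain with $A_{ij}=A$ for $|i-j|=1$ and $A_{ij}=0$ otherwise. For every $\bar\tau>0$ there are $k,A>0$ such that, for all large $T$, the law (7), (9) with $\varepsilon=\delta_1/T$ acquires the constellation by time $T$ with tolerance $\gamma$, and*
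$$TJ\le J^*+\gamma .$$

*Proof of (a).* It suffices to consider a sequence $T\to\infty$ along which $TJ$ is bounded. Write $\vec\tau=(\tau_r,\tau)$. On $\mathcal C$ we have $|\dot S_0|\le C|\vec\tau|$. Since $J\to0$, it follows that $\sup_t|x_i-\bar x|\to0$. Hence
$$|\dot n|=\frac3L\Big|v\tau_r+\frac hr\tau\Big|\le(3+o(1))|\vec\tau| .$$
Because $n_i$ starts at $1$ and tends to $1$, we get $\sup_t|n_i-1|\le(\frac32+o(1))J_i$.

By the calculation in Lemma 2, $\phi-nP/2$ has derivative $n-1+O(|\vec\tau|)$. Also $P=o(1)$. Therefore
$$|\phi_i(T)-\phi_i(0)|\le\tfrac32TJ_i+o(1).$$
For $j=N+1-i$, the difference $|\phi_i-\phi_j|$ goes from $2|\delta_i|$ at time $0$ to at most $\gamma$ at time $T$. Summing over $i$ gives
$$
\sum_i|\phi_i(T)-\phi_i(0)|\ge\sum_i|\delta_i|-N\gamma/2 . \tag{15}
$$
These two inequalities prove (a). ∎

*Proof of (b).* Write $\operatorname{Var}u=|u(0)|+\int_0^\infty|\dot u|\,dt$. We bound $J_i$ in terms of $\operatorname{Var}u_i$, and then compute this variation.

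**Step 1: one satellite.** Fix a small $k$ that satisfies (8) for all $\varepsilon\le1$. Constants in $O(\varepsilon)$ may depend on $k$. By (F2), $|x-\bar x|=O(\varepsilon)$ for all time. For small $\varepsilon$ we thus have $\chi\equiv1$ and $\dot\psi=u$.

Let $x^*(u)=((1+u)^{-2/3},0,(1+u)^{-1/3})$ be the circular orbit with mean motion $1+u$. By (5), $z=u$ there, so both the thrust and $F(x^*(u),u)$ vanish. The deviation $\xi=x-x^*(u)$ therefore satisfies
$$
\dot\xi=(F_0+O(\varepsilon))\xi+(B+O(\varepsilon))\dot u,\qquad\xi(0)=(B+O(\varepsilon))u(0),\qquad\tau=(H+O(\varepsilon))\xi,
$$
where $B=(\frac23,0,\frac13)^\top$ and $H=k\,(2,0,-7)$.

Since $F_0$ is Hurwitz, $\|\xi\|_{L^1}\le C\operatorname{Var}u$ for small $\varepsilon$. Variation of constants then gives
$$\|\tau\|_{L^1}\le\big(\|G\|_{L^1}+O(\varepsilon)\big)\operatorname{Var}u,\qquad G(t)=He^{F_0t}B .$$
The Laplace transform of $G$ is
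$$\frac{-k(s^2+1)}{s^3+7ks^2+s+3k}.$$
As $k\to0$, it has a pole at $-3k+O(k^2)$ with residue $-k+O(k^2)$. Its other poles are $\pm\mathrm i-2k+O(k^2)$, with residues $O(k^2)$. Thus $\|G\|_{L^1}\le\frac13+O(k)$, and
$$
J_i\le\big(\tfrac13+O(k)+O(\varepsilon)\big)\operatorname{Var}u_i . \tag{16}
$$

**Step 2: the chain.** Let $\mathcal L$ be the unweighted Laplacian of the chain, so that $y=-A\mathcal L\psi$. In the time $s=\varepsilon At$,
$$
y'=-\mathcal L\operatorname{sat}_1(y),\qquad y(0)=Y\,(1,0,\dots,0,-1)^\top,\qquad Y=2\pi A/N .
$$
This problem involves neither $k$ nor $\varepsilon$. Take $Y>1$, and put $\ell_i=\delta_i/\delta_1$.

By uniqueness, $y_{N+1-i}=-y_i$, so it suffices to follow the first $\lfloor N/2\rfloor$ coordinates. On these coordinates, $-\mathcal L$ acts as a symmetric negative definite matrix $M$ with nonnegative off-diagonal entries. For $s\ge0$, the matrix $e^{Ms}$ is entrywise nonnegative, and the same holds for principal submatrices of $M$.

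Let $s_1$ be the first time at which $y_1=1$. Before $s_1$, the coordinates $y_i$ with $2\le i\le\lfloor N/2\rfloor$ solve a linear system driven by $\operatorname{sat}_1(y_1)=1$, as long as they do not saturate. This system has equilibrium $(\ell_i)$ and a nonnegative initial derivative. These coordinates therefore increase from $0$ toward $\ell_i<1$, and they never saturate.

It follows that $-2\le y_1'\le-2/(N-1)$ before $s_1$. For $N=2,3$ this is immediate from the symmetry. Hence
$$\frac{Y-1}2\le s_1\le\frac{Y(N-1)}2=A\delta_1 .$$
The upper bound says that saturation ends by time $\delta_1/\varepsilon=T$. The lower bound shows that $y(s_1)\to\ell$ as $A\to\infty$.

The flow of $y'=-\mathcal Ly$ preserves $|y|_\infty\le1$, so for $s\ge s_1$,
$$y(s)=e^{M(s-s_1)}\ell+e^{M(s-s_1)}\big(y(s_1)-\ell\big).$$
Since $M\ell\le0$ entrywise, each component of the first term decreases from $\ell_i$ to $0$. The second term has variation $O(|y(s_1)-\ell|)$. Adding the variations before and after $s_1$, we get
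$$
T\operatorname{Var}u_i\le2|\delta_i|+o(1)\qquad\text{as }A\to\infty, \tag{17}
$$
where $o(1)$ does not depend on $k$ or $T$.

**Step 3: choice of parameters.** For $t\ge T$ we have $|\mathcal L\psi|_\infty\le1/A$. Summation along the chain gives $|\psi_i-\psi_j|\le N^2/A$, so $|\phi_i-\phi_j|\le N^2/A+O(\varepsilon)$. Theorem 1 gives $x_i\to\bar x$.

Choose $A$ large, then $k$ small, and then $T$ large. The tolerance is met, and (16) and (17) give $TJ\le J^*+\gamma$. ∎

*Remark 2.* From the initial state (14), the law of [1] holds $r_i\equiv1$ by applying $\tau_{r,i}=1-\omega_i^2$. While the satellites remain prograde, $|\tau_{r,i}|\ge|\omega_i-1|=|\dot\phi_i|$. By (15), any such acquisition costs
$$J\ge\sum_i|\delta_i|-N\gamma/2,$$
whatever the gains and however large $T$ is. The cost in Theorem 2(b) tends to zero like $1/T$.

## VI. EXAMPLE

Consider the Mars mission of [1], with ten 100 kg satellites, a 100 mN thrust limit and a target radius of 20428.2 km. The units of speed and acceleration are 1448 m/s and 0.1026 m/s², so $\bar\tau\approx0.0097$.

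The corridor $r_-=0.5$, $r_+=1.1$ lies between the orbits of Phobos and Deimos. Take $\rho_-=0.96$, $\rho_+=1.04$ and $c=10^{-4}$. On the core, (3) gives $|L-1|\le0.009$ and $e\le0.0143$, so $0.96<p\le q<1.04$. Substitution in (5) and (6) gives $|z|\le0.06$ and $|\partial_hP|\le0.16$.

Condition (8) thus holds whenever $k\le0.06$ and $\varepsilon\le0.01$. With such gains, Theorem 1 applies to any number of satellites, any initial prograde orbits in the corridor, and any network satisfying Assumption 1.

For the deployment (14) with a small tolerance, Remark 2 bounds the average cost of the law of [1] from below by 2.2 km/s per satellite. At the acquisition time of about 303 sols reported in [1], the leading-order cost in Theorem 2 is $J^*/(NT)=\pi/(3T)$, or about 0.8 m/s per satellite. This figure evaluates an asymptotic formula for the undisturbed model and is not a simulation result.

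## VII. CONCLUSION

Tangential thrust of arbitrarily small magnitude suffices to assemble a planar constellation from all prograde elliptic orbits in a corridor, without leaving that corridor. Convergence is exponential over uniformly rooted networks with bounded delays. For deployment from a common point over a delay-free chain, the same law can be tuned to approach the minimal propellant cost as the acquisition time grows.

Some limits remain. The convergence rate and the admissible disturbance level depend on the gains and the network, and the latter also depends on the set of initial data. The corridor constrains altitude but does not prevent collisions between satellites. Finally, only relative longitudes are regulated, so a persistent disturbance may slowly rotate the constellation as a whole.
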